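\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\uK}{\underline{K}}
\newcommand{\uM}{\underline{M}}

\begin{document}

\title{Exact Critical Value Functions and Exact Tests\\ for Persistent Time-Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Powerful tests for regressions with a persistent regressor are usually valid only approximately. We show that, in the Gaussian model with known error covariance, exact validity costs no asymptotic local power. Every similar test of the local-to-unity experiment is a limit of tests which are exactly similar at every sample size and every autoregressive root, and which reduce asymptotically to the usual t-test at stationary and explosive roots. Correct size on the one-sided null and unbiasedness can also be made exact. We further show that the critical value function (CVF) of Moreira and Mour\~ao converges as its grid is refined. The limit is a ratio of solutions to the heat equation and gives an exactly similar t-test. Finally, exactly unbiased tests can exceed the conditional power envelope of Jansson and Moreira.
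\end{abstract}

\section{Introduction}

A test is similar if its null rejection probability is free of nuisance parameters. When the null model has a complete sufficient statistic, every similar test is obtained by conditioning on it. In curved exponential families, there can be many others. Wijsman \cite{W58} constructs such tests with differential operators. Linnik \cite{L68} develops their theory, and also shows how rigid exact similarity can be: in the Behrens--Fisher problem, it conflicts with regularity conditions on the critical value.

The regression with a persistent regressor is a leading case in which curvature remains in large samples. Most tests for this model are justified asymptotically, including those of Cavanagh, Elliott, and Stock \cite{CES95}, Elliott, M\"uller, and Watson \cite{EMW15}, Kostakis, Magdalinos, and Stamatogiannis \cite{KMS15}, and Werker and Zhou \cite{WZ22}. Exact procedures have a special structure. Campbell and Dufour \cite{CD95} use signs and ranks. Jansson and Moreira \cite{JM06} condition on specific ancillary statistics to obtain the uniformly most powerful conditionally unbiased (UMPCU) test.

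Moreira and Moreira \cite{MM13} drop the conditioning. For a fixed model, they approximate the power of an optimal similar test, which may be randomized, by imposing finitely many constraints. Moreira and Mour\~ao \cite{MM16} use such constraints to build a critical value function (CVF) for the t-statistic, and report large power gains over the UMPCU test. Two questions remain. The first is whether the CVF approximates any exact critical value function. The second is whether exact tests can retain, as the sample grows, the power of tests which are only asymptotically similar. This is not a matter of continuity. Rejection probabilities are analytic in the autoregressive root, so exact similarity near one forces exact similarity at all roots, including those where the local approximation fails.

This paper answers both questions affirmatively. Our main result, Theorem \ref{thm:exact}, shows that \emph{every} similar test of the limit experiment is a limit of exactly similar tests. These tests can inherit correct size and unbiasedness exactly, and they agree asymptotically with the usual t-test when the regressor is stationary or explosive. Theorems \ref{thm:cvf} and \ref{thm:limit} show that the CVF has an exact, smooth limit, and that refining the grid commutes with increasing the sample size.

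The common tool is the heat equation, which all null likelihood ratios satisfy. Using this operator to generate statistics with mean zero is an instance of Wijsman's method. The main new step is a tail estimate which allows an arbitrary similar test to be truncated without losing similarity. Away from the unit root we use predictable weights with a fixed sum of squares, an idea found in Lai and Siegmund \cite{LS83} and Hadad et al.\ \cite{H21}.

Section \ref{sec:cvf} obtains the exact CVF for null models with a quadratic log-likelihood. Section \ref{sec:model} treats persistent regressors. Section \ref{sec:power} makes the comparison with the UMPCU test, and Section \ref{sec:end} concludes. Appendix A collects the required bounds. Appendix B proves the results stated in the text.

\section{Inference Based on an Exact Critical Value\label{sec:cvf}}

Let the null distributions $P_c$, $c\in\R$, have likelihood ratios
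\[
\frac{dP_c}{dP_0}=e_c(R,K)=\exp\{cR-c^2K/2\},
\]
where $(R,K)$ takes values in $\Omega=\R\times(0,\infty)$. We write $E_c$ for expectation under $P_c$, and $E=E_0$. Fix $\alpha\in(0,1)$. A test $\phi$ takes values in $[0,1]$, and is \emph{similar} if $E_c\phi=\alpha$ for every real $c$.

\subsection{The Critical Value Function}

Take a statistic $\psi$, a finite grid $\Gamma_n\subset\R$, and a baseline probability measure $\nu_n$. Write $e_\nu=\int e_c\,d\nu(c)$. The test $\phi_n$ of \cite{MM16} rejects when
\begin{equation}
\psi>\kappa_n(R,K)=\frac{\sum_{c_i\in\Gamma_n}k_i\,e_{c_i}(R,K)}{e_{\nu_n}(R,K)},\label{eq:cvf}
\end{equation}
with the $k_i$ chosen so that $E_c\phi_n=\alpha$ on $\Gamma_n$. These weights can have either sign, and we have no bound for them as the grid grows. We therefore study the numerator itself.

\medskip
\noindent\textbf{Assumption Q:} (a) Under $P_0$, $(R,K)$ has a density bounded away from zero on each compact subset of $\Omega$. (b) On each bounded interval of $c$, $E_c\psi^2$ and $E_ce^{\varepsilon K}$ are bounded, for some $\varepsilon>0$. (c) The conditional law of $\psi$ given $(R,K)$ has no atoms.

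\subsection{The Heat Equation}

Call a smooth function $u$ on $\Omega$ \emph{caloric} if
\[
\partial_Ku+\tfrac12\partial_R^2u=0.
\]
Every $e_z$, $z\in\mathbb{C}$, is caloric, and so is the numerator in (\ref{eq:cvf}). We use the classical mean value property in the following form.

\begin{proposition}\label{prop:kernel}
There is a smooth function $s$, supported in $[-1,1]\times[0,1]$, such that every caloric $u$ satisfies
\[
u(R,K)=\iint u(R+R',K+K')\,s(R',K')\,dR'\,dK'.
\]
\end{proposition}

\begin{theorem}\label{thm:cvf}
Let Assumption Q hold. Suppose that the number of points of $\Gamma_n$ in some fixed bounded interval tends to infinity, and that the $\nu_n$ are supported in a common compact set and converge weakly to $\nu$.\newline
\emph{(a)} There is a caloric $u$ such that $\phi^*=1\{\psi>u/e_\nu\}$ is similar. It is the almost surely unique maximizer of $\int E_c(\phi\psi)\,d\nu(c)$ among similar tests.\newline
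\emph{(b)} The tests (\ref{eq:cvf}) exist, and $E_c|\phi_n-\phi^*|\to0$ for every $c$.\newline
\emph{(c)} If the conditional law of $\psi$ has support $\R$ for almost all $(R,K)$ with $R>0$, then $u$ is the only caloric function representing $\phi^*$. In this case $\kappa_n\to\kappa^*=u/e_\nu$ locally uniformly, with all derivatives.
\end{theorem}

We call $\kappa^*$ the exact CVF.

\medskip
\noindent\textbf{Comment:} For a fixed baseline, the proof needs only that $\psi e_\nu$ be integrable, rather than the bound on $E_c\psi^2$. Taking $\psi e_\nu$ to be the likelihood ratio of an alternative yields the point-optimal similar test. Almost sure limits of multipliers appear in the duality theory of Cvitani\'c and Karatzas \cite{CK01}. The heat equation adds smoothness, and convergence of the CVF itself.

\section{Application: Persistent Regressors\label{sec:model}}

We work with the model of \cite{JM06,MM16}:
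\[
y_t=\mu_y+\beta x_{t-1}+\epsilon_t^y,\qquad x_t=\gamma x_{t-1}+\epsilon_t^x,\qquad t=1,\dots,T,
\]
where $x_0=0$, $T\ge3$, and $(\mu_y,\beta,\gamma)\in\R^3$ is unknown. The error vectors are i.i.d.\ centered normal, with known covariance and correlation $0<|\rho|<1$. (If $\rho=0$, the t-statistic is already exactly normal.) We test $H_0:\beta\le0$ against $H_1:\beta>0$. All tests are invariant to translations of $y$.

Put $\lambda=\rho/\sqrt{1-\rho^2}$. We rescale the data so that $\epsilon_t^x$ and $\epsilon_t^y-\lambda\epsilon_t^x$ are independent standard normal. Set $b=T\beta$ and $c=T(\gamma-1)$, and let $\pi(b,c)$ denote the power function of a test. Similarity means $\pi(0,c)=\alpha$ for all $c$. A similar test has \emph{correct size} if $\pi\le\alpha$ whenever $b<0$. It is \emph{unbiased} if, in addition, $\pi\ge\alpha$ whenever $b>0$.

\subsection{Finite-Sample Theory}

Let $\tilde y_t=y_t-\lambda\Delta x_t$, let $x_{t-1}^\mu$ be the demeaned regressor, and define
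\[
A=\frac1T\sum x_{t-1}\Delta x_t,\quad B=\frac1T\sum x^\mu_{t-1}\tilde y_t,\quad H=\frac1{T^2}\sum x_{t-1}^2,\quad M=\frac1{T^2}\sum(x^\mu_{t-1})^2.
\]
Given $x$, we have $B\sim N((b-\lambda c)M,M)$. The likelihood ratio of the maximal invariant against $b=c=0$ is
\begin{equation}
\begin{split}
L_{b,c}&=\exp\{cA-c^2H/2+(b-\lambda c)B-(b-\lambda c)^2M/2\}\\
&=e_c(R,K)\exp\{b[B-(b/2-\lambda c)M]\},
\end{split}\label{eq:L}
\end{equation}
where $R=A-\lambda B$ and $K=H+\lambda^2M$. From now on, $P_c$ is the law at $(0,c)$. The t-statistic is
\[
\psi=\frac{B+\lambda A^\mu}{\sqrt{(1+\lambda^2)M}},\qquad A^\mu=\frac1T\sum x^\mu_{t-1}\Delta x_t.
\]

\begin{proposition}\label{prop:Q}
The t-statistic satisfies Assumption Q and the support condition of Theorem \ref{thm:cvf}(c), both for every $T\ge3$ and in the limit experiment below.
\end{proposition}

Hence, at each sample size, the CVF converges to a smooth function. The resulting nonrandomized t-test rejects with probability exactly $\alpha$ at $\beta=0$, for every real $\gamma$.

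\subsection{Asymptotic Theory}

The limit experiment, indexed by $T=\infty$, is
\[
dX=cX\,dt+dW_x,\qquad dY=(b-\lambda c)X\,dt+dW_y,\qquad X_0=Y_0=0,
\]
with independent Wiener processes $W_x$ and $W_y$. We observe the invariant path $\omega=(X_t,\,Y_t-tY_1)_{t\le1}$. Write $\bar X=\int_0^1X$. Then (\ref{eq:L}) holds with
\[
A=\tfrac12(X_1^2-1),\quad B=\int_0^1(X-\bar X)\,dY,\quad H=\int_0^1X^2,\quad M=H-\bar X^2,
\]
and $\psi$ is defined with $A^\mu=A-\bar XX_1$.

For finite $T$, let $X$ and $Y$ interpolate $x_t/\sqrt T$ and $\sum_{j\le t}\tilde y_j/\sqrt T$ at the times $t/T$, and let $\omega_T$ be the invariant path. By the standard theory for integrated series (see \cite{J95,JM06}), under $P_0$,
\begin{equation}
(\omega_T,A,B,H,M,\psi)\text{ converges in law to its counterpart for }T=\infty.\label{eq:weak}
\end{equation}
Let $\phi^N=1\{\psi>z_\alpha\}$ be the usual t-test, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

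\begin{theorem}\label{thm:exact}
Let $\phi$ be any similar test of the limit experiment. There are tests $\phi_T$, exactly similar over $\gamma\in\R$ for every $T$, with the following properties.\newline
\emph{(a)} Under $P_0$, $(\omega_T,\phi_T)\Rightarrow(\omega,\phi(\omega))$. The power of $\phi_T$ converges to that of $\phi$, uniformly on bounded sets of $(b,c)$.\newline
\emph{(b)} For $\beta=0$ and each fixed $\gamma$ with $|\gamma|<1$ or $\gamma>1$, $\phi_T-\phi^N\to0$ in probability.\newline
\emph{(c)} If $\phi$ has correct size, so does every $\phi_T$. If $\phi$ is unbiased, so is every $\phi_T$.
\end{theorem}

\noindent\textbf{Comment:} Part (b) extends to contiguous alternatives, so the tests share the local optimality of the t-test at those roots. Part (c) is a finite-sample statement about all $(\beta,\gamma)\in\R^2$. The proof also shows that each $\phi_T$ has a nonrandomized version with the same power function.

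\medskip
The theorem applies to any sequence of approximately similar tests, whether or not that sequence converges.

\begin{corollary}\label{cor:seq}
Let a sequence of tests satisfy $\pi_T(0,c)\to\alpha$ for all $c$ in some open interval. There are exactly similar tests whose power differs from $\pi_T$ by $o(1)$, uniformly on bounded sets of $(b,c)$. If $\limsup\pi_T(b,c)\le\alpha$ whenever $b<0$, they can be taken to have correct size. If also $\liminf\pi_T(b,c)\ge\alpha$ whenever $b>0$, they can be taken to be unbiased.
\end{corollary}

In particular, the local power envelopes of asymptotically similar and asymptotically unbiased tests are attained, at any given alternative, by exact tests. The same holds for weighted average power.

We return to the t-statistic. Theorem 2 of \cite{MM16} describes the CVF with a fixed number of grid points, centered at the true root. The next result removes both restrictions. Let $\nu^0$ be a compactly supported distribution for $c$. Let $\nu^1$ be a distribution for $\gamma$ with compact support in $(-1,1)\cup(1,\infty)$, and let $\nu_T^1$ be its image under $\gamma\mapsto T(\gamma-1)$.

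\begin{theorem}\label{thm:limit}
Fix $0\le a<1$. Let $\phi_T^*$ and $\kappa_T^*$ be the exact t-test and CVF for the baseline $(1-a)\nu^0+a\nu_T^1$. Let $\phi_\infty^*$ and $\kappa_\infty^*$ be those of the limit experiment for the baseline $\nu^0$.\newline
\emph{(a)} $\kappa_T^*\to\kappa_\infty^*$ locally uniformly, and the power of $\phi_T^*$ converges to that of $\phi_\infty^*$ at each $(b,c)$.\newline
\emph{(b)} If $a>0$, then $\int E_c|\phi_T^*-\phi^N|\,d\nu_T^1(c)\to0$.\newline
\emph{(c)} The conclusions of (a) also hold for the tests (\ref{eq:cvf}), with grids and baselines as in Theorem \ref{thm:cvf} for $\nu=\nu^0$, when $n$ and $T$ tend to infinity at arbitrary rates.
\end{theorem}

\section{Size and Power Comparison\label{sec:power}}

The UMPCU test rejects when $B$ exceeds its null $1-\alpha$ quantile conditional on $(R,H,M)$. By (\ref{eq:L}), the conditional model is a one-parameter exponential family in $b$. So, among tests with conditional null rejection probability $\alpha$, this test maximizes $\pi$ for $b>0$ and minimizes it for $b<0$.

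The simulations in \cite{MM16} compare this exact, unbiased test with an approximately similar one. They leave open whether its lower power is the price of exactness, of unbiasedness, or of conditioning. The following result shows that conditioning by itself loses power.

\begin{corollary}\label{cor:JM}
\emph{(a)} For each $3\le T\le\infty$, the point-optimal similar test is strictly more powerful than the UMPCU test at every alternative $(b,c)$ with $b>0$, except possibly those on one line.\newline
\emph{(b)} At each such alternative for $T=\infty$, there are exactly unbiased tests $\phi_T$ whose limiting power strictly exceeds the power of the limit UMPCU test.
\end{corollary}

\section{Conclusion and Extensions\label{sec:end}}

With a persistent regressor, exactly similar tests and asymptotically similar tests have the same limiting local power functions. The same is true of unbiased tests. A bound computed for either class in the limit experiment is therefore sharp for exact procedures. The CVF algorithm approximates a well-defined exact test, and its critical value function converges to a ratio of caloric functions.

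The results have limitations. Exactness relies on normal errors with known covariance. We give no convergence rates, and Theorem \ref{thm:exact}(b) is pointwise in $\gamma$. The tests in Theorem \ref{thm:exact} are designed to show what is attainable, rather than for computation. The exact CVF t-test is similar, but we do not claim that it has correct size for $\beta<0$. Natural next cases are an unknown covariance and autoregressions with several lags, where a system of equations replaces the heat equation.

\appendix
\section{Density and Moment Bounds}

The letter $C$ denotes positive constants which may change from line to line, and $\|\cdot\|$ is the supremum norm. We regard $H$, $M$, and $K$ as quadratic forms in the path. A subscript $\theta$ means that a statistic is computed, and demeaned, on $[0,\theta]$. The density of $(R,K)$ under $P_0$ is $p_T$, and $p=p_\infty$.

We also need the finite-sample model with a known \emph{small} starting value, $|x_0|\le T^{1/3}$. Formula (\ref{eq:L}) is unchanged, and (\ref{eq:weak}) holds along any sequence of such values.

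A nonnegative quadratic form in centered Gaussian variables can be written as $Q=\sum l_i\xi_i^2$, with independent standard normal $\xi_i$. The product formula for its Laplace transform gives
\begin{equation}
Ee^{Q/(4EQ)}\le\sqrt2,\qquad P(Q\le\varepsilon EQ)\le\sqrt{e\varepsilon}.\label{eq:quad}
\end{equation}
Hence $E_ce^{\varepsilon K}$ is bounded for bounded $c$ and small $\varepsilon$, uniformly in $T$ and small $x_0$. Since
\[
|L_{b+ib',c+ic'}|=L_{b,c}\exp\{c'^2H/2+(b'-\lambda c')^2M/2\},
\]
all power functions extend to uniformly bounded holomorphic functions on a complex neighborhood of any compact set of $(b,c)$. By Vitali's theorem, \emph{pointwise convergence of power functions implies locally uniform convergence, with all derivatives.} We also use Anderson's inequality \cite{A55}: translating a centered Gaussian law cannot increase the probability of a symmetric convex set.

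\begin{lemma}\label{lem:dens}
\emph{(a)} On a compact subset of $\Omega$, $p_T$ has a positive lower bound. This holds for each $T\le\infty$ with $x_0=0$, and uniformly over large $T$ and small $x_0$.\newline
\emph{(b)} Let $f\ne0$ be a smooth path with $f(0)=0$. For $T=\infty$, the density of $(X_1,\bar X,H)$ under $P_0$ has a positive lower bound near $(f(1),\bar f,H(f))$. If $f(1)\bar f\ne0$, so does the density of $(A,H,M)$ near $((f(1)^2-1)/2,H(f),M(f))$, uniformly over large $T\le\infty$ and small $x_0$.
\end{lemma}

\begin{proof}
We have $2A=X_1^2-X_0^2-\sum(\Delta X)^2$, where sums of squared increments are read as $1$ when $T=\infty$.

(a) Write $X=\xi\iota+U$, where $\iota(t)=t$ and $\xi=X_1-X_0$ is standard normal and independent of $U$. For $\eta>0$, the event $\{\|U\|\le\eta,\ \sum(\Delta U)^2\le2\}$ has positive probability, bounded away from zero for large $T$. Note that $M(\iota)\ge1/16$. Let $K$ range over a compact subset of $(0,\infty)$, and take $\eta$ small. On the event, the equation $K(\xi\iota+U)=K$ has a root $\xi$ in a fixed compact subset of $(0,\infty)$. At that root, $\partial_\xi K$, $A$, $M$, and $1/M$ are bounded. Change variables from $\xi$ to $K$, and use $R\mid X\sim N(A,\lambda^2M)$.

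(b) The map $g\mapsto(g(1),\bar g,H(g))$ has rank three at $f$. Choose smooth paths $f_1=f,f_2,f_3$, vanishing at zero, on whose span its differential is nonsingular. Regressing increments gives $X=\sum\xi_if_i+U$. Here $\xi$ is Gaussian, is independent of $U$, and has a nonsingular limiting covariance. Given $U$, the statistics are polynomials in $\xi$ whose Jacobian is not identically zero, so they have densities. The event $\{\|U\|\le\eta,\ |\sum(\Delta U)^2-1|\le\eta\}$ has probability bounded away from zero for large $T$. On it, for small $\eta$ and large $T$, each map is $C^1$-close near $\xi=(1,0,0)$ to a fixed local diffeomorphism. By the inverse function theorem, it covers a fixed neighborhood with bounded Jacobian.
\end{proof}

The next two lemmas concern $T=\infty$. Define
\[
\zeta_\theta(c)^2=\min\Big\{\int_0^\theta(f'-cf)^2:\ f(0)=0,\ K_\theta(f)=1\Big\}.
\]
The integral is the squared Cameron--Martin norm for $X$ under $P_c$. Thus $\zeta_\theta(c)^{-2}$ is the largest coefficient in $K_\theta=\sum l_i\xi_i^2$, and the minimizers form the unit sphere of an eigenspace. As $H_\theta\le K_\theta$, the function $\zeta_\theta$ is $1$-Lipschitz.

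\begin{lemma}\label{lem:spec}
Fix $\theta\in(0,1)$ and put $\Delta(c)=\zeta_\theta(c)^2-\zeta_1(c)^2$. For all real $c$:\newline
\emph{(a)} both $\zeta_\theta^2$ and $\zeta_1^2$ lie between $e^{-2|c|}/C$ and $(c^2+C)/(1+\lambda^2)$;\newline
\emph{(b)} $\Delta\ge\zeta_\theta^2/[C(1+c^2)]$;\newline
\emph{(c)} for $0\le\zeta<\zeta_\theta$, $\ \log E_ce^{\zeta^2K_\theta/2}\le-C(1+|c|)\log(1-\zeta^2/\zeta_\theta^2)$.
\end{lemma}

\begin{proof}
The following bounds hold for $\theta=1$ as well. The trial path $\sin(2\pi t/\theta)$ gives the upper bound in (a). From $E_cX_t^2=(e^{2ct}-1)/(2c)$, we get $E_cK_\theta\le C/(1+|c|)$ for $c\le1$ and $E_cK_\theta\le Cc^{-2}e^{2c\theta}$ for $c\ge1$. The lower bound in (a) follows from $\zeta_\theta^{-2}\le E_cK_\theta$. Using also the trial path $\sinh(ct)$,
\begin{equation}
c^2e^{-2c\theta}/C\le\zeta_\theta^2\le Cc^2e^{-2c\theta}\qquad(c\ge1).\label{eq:expl}
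\end{equation}
Therefore $\zeta_\theta^2E_cK_\theta\le C(1+|c|)$. By convexity, $-\log(1-\zeta^2l_i)\le-\zeta_\theta^2l_i\log(1-\zeta^2/\zeta_\theta^2)$. Summing over $i$ gives (c).

For large positive $c$, (b) follows from (\ref{eq:expl}). For other $c$, let $f$ be a minimizer on $[0,\theta]$, so that
\[
\zeta_\theta^2=\int_0^\theta f'^2-cf(\theta)^2+c^2H_\theta(f).
\]
If $c\le0$, use the trial path $\theta^{1/2}f(\theta t)$ on $[0,1]$. It preserves $H$ and $M$, and multiplies the first two terms by $\theta^2$ and $\theta$. Hence $\Delta\ge(1-\theta^2)\int f'^2\ge(1-\theta^2)/(1+\lambda^2)$, which suffices by (a).

By continuity, it remains to show that $\Delta(c)>0$ for each $c$. Translate $f$ to $[1-\theta,1]$ and extend it by zero. The Cameron--Martin norm is unchanged and $K$ does not decrease. If $\Delta\le0$, the new path $g$ is a minimizer on $[0,1]$. It then solves $-g''+c^2g=\zeta_1^2[(1+\lambda^2)g-\lambda^2\bar g]$, so it is analytic. This is impossible for a nonzero path that vanishes on an interval.
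\end{proof}

\begin{lemma}\label{lem:lower}
Fix $\uK>0$ and $\varepsilon>0$. There is a constant $C$ such that, for almost every $(R,K)$ with $K\ge\uK$, some real $c$ satisfies $|R|/K\le C(1+|c|)$ and
\[
p(R,K)\ge\frac1{CK}\exp\{-cR+(c^2-\zeta_1(c)^2)K/2-\varepsilon c^2\}.
\]
\end{lemma}

\begin{proof}
\emph{Choice of $c$.} Put $\hat c=R/K$. For paths with $f(0)=0$ and $K(f)=1$, let
\[
\Psi(c,f)=\tfrac12\int f'^2+c\,[\hat c-f(1)^2/2]-c^2\lambda^2M(f)/2=c\hat c-\tfrac12c^2+\tfrac12\int(f'-cf)^2.
\]
By Lemma \ref{lem:spec}(a), $\min_f\Psi(c,f)\to-\infty$ as $|c|\to\infty$. Let $c$ maximize it. Take $c_j\downarrow c$, with minimizers $f_j$. Then $\Psi(c_j,f_j)\le\Psi(c,f_j)$. The $f_j'$ are bounded in $L^2$, so a subsequence of $f_j$ converges uniformly to a minimizer at $c$, where $\partial_c\Psi\le0$. Taking $c_j\uparrow c$ gives a minimizer where $\partial_c\Psi\ge0$. The derivative is continuous and even on the sphere of minimizers, so it vanishes at some minimizer $f$:
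\begin{equation}
\hat c=f(1)^2/2+c\lambda^2M(f).\label{eq:foc}
\end{equation}
As $f(1)^2/2=\int ff'\le\zeta_1+|c|$, both $f(1)^2$ and $|\hat c|$ are at most $C(1+|c|)$.

\emph{Minimizers satisfy $M(f)\ge1/C$, uniformly in $c$.} Otherwise, after changing signs, minimizers $f_j$ at some $c_j$ converge to $1$ in $L^2$. If $c_j$ is bounded along a subsequence, the convergence is uniform there, contradicting $f_j(0)=0$. If $|c_j|\to\infty$, then $(f_j'-c_jf_j)/c_j\to-1$ as distributions. But by Lemma \ref{lem:spec}(a), the squared $L^2$ norms of these functions have upper limit at most $1/(1+\lambda^2)<1$, a contradiction.

\emph{The density.} Under $P_c$, write $X=\xi f+U$, where $\xi\sim N(0,\zeta_1^{-2})$ is independent of $U$ and $K(X)=\xi^2+K(U)$. For $0<\eta\le1$, Anderson's inequality and a change of measure give
\[
P_c(\|U\|\le\eta)\ge P_c(\|X\|\le\eta)\ge e^{-|c|/2-c^2\eta^2/2}P_0(\|X\|\le\eta).
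\]
Take $\eta^2$ small relative to $\uK$, and condition on $U$ with $\|U\|\le\eta$. The density of $K(X)$ at $K$ is at least $\zeta_1(2\pi K)^{-1/2}e^{-\zeta_1^2K/2}$. When $K(X)=K$, we have $K/2\le\xi^2\le K$ and $K/C\le M(X)\le CK$.

Given $X$, the statistic $R$ is normal with mean $A+c\lambda^2M$ and variance $\lambda^2M$. This mean differs from the target value $\hat cK$ by $Q(X)-\frac12$, where
\[
Q(g)=g(1)^2/2+c\lambda^2M(g)-\hat cK(g).
\]
By (\ref{eq:foc}), $Q(f)=0$. Expanding $Q(\xi f+U)$ therefore gives $|Q(X)|\le C_0(1+|c|)\eta\sqrt K$. The conditional density of $R$ at the target is thus at least $C^{-1}K^{-1/2}e^{-C_1\eta^2c^2}$. Neither $C_0$ nor $C_1$ depends on $\eta$.

Integrating over $U$ bounds $e_cp$ from below almost everywhere by a function continuous in $(R,K)$. So the bound holds at every Lebesgue point of $p$, whatever $c$ is. Finally, use $\zeta_1\ge e^{-|c|}/C$ and choose $\eta$ small.
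\end{proof}

\begin{lemma}\label{lem:mom}
Under $\beta=0$ and $x_0=0$, the second moment of $\psi$ is bounded uniformly in $T$ if $c$ stays in a bounded set, or if $\gamma$ stays in a compact subset of $(-1,1)\cup(1,\infty)$.
\end{lemma}

\begin{proof}
For fixed $T$, use $\psi^2\le\sum(\epsilon_t^y)^2$. The case $T=\infty$ follows from the uniform bound by Fatou's lemma. Let $T$ be large, and put $V=T\,\mathrm{Var}(x_{T-1})$.

In the stationary and local cases, $\sum x^\mu_{t-1}\epsilon^y_t$ is a Gaussian quadratic form with second moment at most $CV$. Its fourth moment is therefore at most $CV^2$. Divide the sample into five nearly equal blocks. The sum $Q=\sum(x^\mu_{t-1})^2$ dominates each within-block demeaned sum of squares. For a block started at zero, the latter has mean at least $V/C$. Applying Anderson's inequality and (\ref{eq:quad}) to each block, given its past, we obtain $P(Q\le\varepsilon V)\le C\varepsilon^{5/2}$. So $(V/Q)^2$ has bounded mean, and the Cauchy--Schwarz inequality applies.

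In the explosive case, $x_t=\gamma^t\xi+r_t$, where $\xi=\sum_{j\ge1}\gamma^{-j}\epsilon_j^x$ and $r_t$ has bounded variance. Let $d$ be the unit vector proportional to the demeaned sequence $(\gamma^{t-1})$. The Euclidean distance from $x^\mu/\sqrt Q$ to $\mathrm{sign}(\xi)d$ is at most
\[
\min\Big\{2,\ C\gamma^{-T}|\xi|^{-1}\big(\textstyle\sum r_{t-1}^2\big)^{1/2}\Big\},
\]
whose fourth moment is exponentially small in $T$. Hence
\begin{equation}
\psi-(1+\lambda^2)^{-1/2}\,\mathrm{sign}(\xi)\sum d_t\epsilon_t^y\to0\quad\text{in }L^2,\label{eq:psiexp}
\end{equation}
uniformly on compact sets of $\gamma>1$.
\end{proof}

\section{Proofs}

Let $\D=\partial_K-\frac12\partial_R^2$, with fundamental solution $\mathcal{E}=(2\pi K)^{-1/2}e^{-R^2/(2K)}1\{K>0\}$. For a signed measure or density $m$, put $\hat m(z)=\int e_z\,dm$. Call $m$ \emph{null} if $\hat m(c)=0$ for all real $c$. Integration by parts shows that $\D h$ is null whenever $h$ is smooth and compactly supported.

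\subsection*{Proof of Proposition \ref{prop:kernel}}

Take a smooth $\chi_0$, supported in $(-1,1)^2$ and equal to one near the origin. Put $s=\delta_0-\D(\chi_0\mathcal{E})$, where $\delta_0$ is the unit mass at the origin. Since $\D\mathcal{E}=\delta_0$ and $\mathcal{E}$ is smooth elsewhere, $s$ is smooth and has the stated support. The distribution $\D(\chi_0\mathcal{E})$ annihilates $u(R+\cdot,K+\cdot)$. \qed

\medskip
Taking $u=e_z$ gives $\hat s\equiv1$. Thus \emph{convolution with $s$ smooths a measure without changing its transform.}

\subsection*{Proof of Theorem \ref{thm:cvf}}

Put $g_n=\psi e_{\nu_n}$ and $g=\psi e_\nu$. By Assumption Q(b) and the Cauchy--Schwarz inequality, $c\mapsto\psi e_c$ is continuous in $L^1(P_0)$. So $E|g_n-g|\to0$.

Let $\ell(t)=t(1\{t>0\}-\alpha)$. On the span of $\{e_c:c\in\Gamma_n\}$, the function $u\mapsto E\ell(g_n-u)$ is convex and coercive. It is differentiable by Q(c), and its first-order conditions are the constraints in (\ref{eq:cvf}). Hence the tests exist, and their numerators $u_n$ are exactly its minimizers. Comparing with $u=0$ gives
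\begin{equation}
E|u_n|\le CE|g_n|,\label{eq:ubound}
\end{equation}
where $C$ depends only on $\alpha$.

By Q(a), the $u_n$ are locally bounded in Lebesgue $L^1$. By Proposition \ref{prop:kernel}, they and all their derivatives are locally uniformly bounded. Along a subsequence, they converge with all derivatives to a caloric $u$. By Q(c), $\phi_n\to\phi^*=1\{g>u\}$ almost surely along it.

Since $|e_{c+it}|=e_ce^{t^2K/2}$, the functions $z\mapsto E(\phi_n-\alpha)e_z$ are holomorphic and uniformly bounded near any compact real interval. They converge to $E(\phi^*-\alpha)e_z$, and their numbers of zeros in a fixed interval diverge. By Hurwitz's theorem, the limit vanishes identically. So $\phi^*$ is similar.

For any similar $\phi$, we have $E(\phi_n-\phi)u_n=0$. Therefore $E(\phi_n-\phi)g_n=E|\phi_n-\phi||g_n-u_n|$, and Fatou's lemma gives
\[
E(\phi^*-\phi)g\ge E|\phi^*-\phi||g-u|.
\]
As $g\ne u$ almost surely, this proves (a). All subsequences lead to the same test, which proves (b).

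Under the support condition, two caloric functions representing $\phi^*$ agree for $R>0$. Solutions of the heat equation are real analytic in the space variable, so they agree on $\Omega$. This gives (c). \qed

\subsection*{Proof of Proposition \ref{prop:Q}}

Parts (a) and (b) of Assumption Q follow from Lemmas \ref{lem:dens} and \ref{lem:mom} and from (\ref{eq:quad}). For finite $T$, condition on $x_1,\dots,x_{T-1}$, which determine $K$ and $M$. Then $(R,\psi)$ is an affine function of the nondegenerate normal vector $(x_T,B)$. Its determinant is proportional to $x_{T-1}+\lambda^2x^\mu_{T-1}$, which is almost surely nonzero. So $\psi$ has a positive density given $(R,K)$.

For $T=\infty$, Lemma \ref{lem:dens}(b) shows that $(X_1,\bar X)$ has a positive density on $\R\times(-\sqrt K,\sqrt K)$ given $(R,K)$. Moreover,
\[
\psi=\frac{(1+\lambda^2)(X_1^2-1)/2-\lambda^2\bar XX_1-R}{\lambda\sqrt{K-\bar X^2}}.
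\]
This function has null level sets. If $R>0$, it is unbounded in both directions: let $X_1\to\infty$, or let $X_1=0$ and $\bar X^2\uparrow K$. Its range is then $\R$. \qed

\subsection*{Proof of Theorem \ref{thm:exact}}

Steps 1--3 take place in the limit experiment. They approximate $\phi$ by a test whose similarity is expressed by a compactly supported null measure. Step 4 transfers that measure to finite samples. Steps 5 and 6 add the remaining properties.

\medskip
\noindent\emph{Step 1: Reserving both ends of the sample.} Take small $\delta>0$ and $\uM>0$, and put $\theta=1-\delta$ and $\uK=\lambda^2\uM$. Let $\tau$ be the first zero of $X$ after time $\delta^2$, and let
\[
w=1\{\tau\le\delta,\ M_{\delta^2}\ge\uM,\ |A_{\delta^2}|\le1,\ |B_{\delta^2}|\le1\}.
\]
Let $\omega'$ be the invariant path on $[\tau,\tau+1-2\delta]$, brought to $[0,1]$ by Brownian scaling. By the strong Markov property, its law given the past is that of $\omega$ at the parameter $(1-2\delta)(b,c)$. Hence
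\begin{equation}
\phi'=\alpha+w\,[\phi(\omega')-\alpha]\label{eq:phiprime}
\end{equation}
is similar. It depends only on the invariant path on $[0,\theta]$.

As $\delta\to0$, with $\uM$ small enough for each $\delta$, we have $P_0(w=1)\to1$ and $\omega'\to\omega$ in probability. The two paths have the same law under $P_0$. Approximating $\phi$ in $L^1$ by continuous functionals shows that $E|\phi'-\phi|\to0$.

Fix $\delta$ and $\uM$. Define the signed measure
\[
m(\cdot)=E[(\phi'-\alpha)1\{(R_\theta,K_\theta)\in\cdot\}].
\]
It is null, and it is supported in $\{K\ge\uK\}$ because $M_\theta\ge M_{\delta^2}$. Given $X$, the variables $B_{\delta^2}$ and $B_\theta-B_{\delta^2}$ are independent centered normal under $P_0$, with variances $M_{\delta^2}$ and $M_\theta-M_{\delta^2}$. So
\[
E\big[w\,e^{-c\lambda B_\theta-c^2\lambda^2M_\theta/2}\mid X\big]\le e^{|\lambda c|-\uK c^2/2},
\]
and therefore
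\begin{equation}
\int e_c\,e^{\zeta^2K/2}\,d|m|\le e^{|\lambda c|-\uK c^2/2}\,E_ce^{\zeta^2K_\theta/2}.\label{eq:mbound}
\end{equation}
By Lemma \ref{lem:spec}(c), $\hat m$ is holomorphic on the connected open set $\{z:|\mathrm{Im}\,z|<\zeta_\theta(\mathrm{Re}\,z)\}$. It vanishes on the real axis, and hence on the whole set.

\medskip
\noindent\emph{Step 2: A tail estimate.} Let $h=\mathcal{E}*s*m$. This function is smooth, vanishes for $K\le\uK$, and solves $\D h=s*m$. For real $c$, put $\zeta^2=[\zeta_1(c)^2+\zeta_\theta(c)^2]/2$ and
\[
\Lambda_c(R,K)=e^{|c|}\int\exp\{c(R'-R)+(c^2-\zeta^2)(K-K')/2\}\,|m|(dR',dK').
\]
We claim that, uniformly in $c$ and $(R,K)$,
\begin{equation}
|h|+|\partial_Rh|+|m|\big([R-1,R+1]\times[K-1,K]\big)\le C\Lambda_c(R,K).\label{eq:key}
\end{equation}
For the last term this is immediate, since $c^2-\zeta^2\ge-C$.

For the others, let $\mathrm{Re}\,z=c$ and $m_z(t)=\int e^{zR}(s*m)(R,t)\,dR$. Three integrations by parts in $s$ give
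\[
|m_z(t)|\le\frac{Ce^{|c|}}{(1+|z|)^3}\int e^{cR'}1\{0\le t-K'\le1\}\,|m|(dR',dK').
\]
The Gaussian Laplace transform gives the forward formula
\[
\int e^{zR}h(R,K)\,dR=\int_0^Ke^{z^2(K-t)/2}m_z(t)\,dt.
\]
If $|\mathrm{Im}\,z|\le\zeta$, then $\int_0^\infty e^{-z^2t/2}m_z(t)\,dt=\hat m(z)=0$. In that case we also have the backward formula
\[
\int e^{zR}h(R,K)\,dR=-\int_K^\infty e^{z^2(K-t)/2}m_z(t)\,dt.
\]
Use the forward formula when $|\mathrm{Im}\,z|>\zeta$ and the backward one otherwise. In both cases, on the range of integration,
\[
|e^{z^2(K-t)/2}|\le e^{(c^2-\zeta^2)(K-t)/2}.
\]
Integrating in $t$, and using $c^2-\zeta^2\ge-C$ again, bounds the transform of $h(\cdot,K)$ by $C(1+|z|)^{-3}\Lambda_c(0,K)$. Fourier inversion along $\mathrm{Re}\,z=c$ proves (\ref{eq:key}).

By Lemma \ref{lem:spec}(b) and (c), $\log E_ce^{\zeta^2K_\theta/2}\le C(1+|c|)\log(2+|c|)$. Hence (\ref{eq:mbound}) gives
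\begin{equation}
\Lambda_c(R,K)\le C\exp\{-cR+(c^2-\zeta^2)K/2-\uK c^2/3\}.\label{eq:Lambda}
\end{equation}

\medskip
\noindent\emph{Step 3: Truncation.} Take a smooth $\chi$ with values in $[0,1]$, equal to one on $\{|R|\le N,\,K\le N\}$ and to zero outside $\{|R|\le N+1,\,K\le N+1\}$. Its derivatives can be bounded uniformly in $N$. Define
\[
v=\D(\chi h)-s*(\chi m)=\chi\,(s*m)-s*(\chi m)+(\D\chi)h-\partial_R\chi\,\partial_Rh.
\]
The function $v$ has compact support in $\{K\ge\uK\}$. By the first expression, \emph{$\chi m+v$ is null.} By the second, $v=0$ on $\{|R|\le N-1,\,K\le N\}$, and (\ref{eq:key}) gives $|v|\le C\Lambda_c$ for every $c$.

Choose $c$ as in Lemma \ref{lem:lower}, with $\varepsilon=\uK/12$. Then (\ref{eq:Lambda}) yields
\[
\frac{|v|}{p}\le CKe^{-\Delta(c)K/4}e^{-\uK c^2/4}\le\frac{C}{\Delta(c)^2K}e^{-\uK c^2/4}\le\frac CKe^{-\uK c^2/5}.
\]
The last step uses $\Delta(c)\ge e^{-3|c|}/C$, from Lemma \ref{lem:spec}. The constants do not depend on $N$. Since $|R|/K\le C(1+|c|)$, the bound tends to zero as $|R|+K\to\infty$. We conclude that
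\begin{equation}
\operatorname{ess\,sup}|v|/p\to0\qquad\text{as }N\to\infty.\label{eq:small}
\end{equation}

\medskip
\noindent\emph{Step 4: Exact similarity.} A \emph{procedure} is a family of tests indexed by $T$ and, measurably, by small $x_0$. Its \emph{error} is $\limsup_T\sup_{x_0}$ of the Prokhorov distance between the $P_0$-laws of $(\omega_T,\phi_T)$ and $(\omega,\phi(\omega))$. Suppose that procedures with a given exact property for large $T$ can have arbitrarily small error. Then one has error zero: switch between them slowly, and use the constant test $\alpha$ for small $T$. Error zero implies convergence of power, uniformly in $x_0$, by (\ref{eq:weak}) and Le Cam's third lemma.

Fix $\varepsilon>0$. By Step 1 and (\ref{eq:small}), we can choose $\delta$, $\uM$, and then $N$ so that
\[
E|\alpha+\chi(R_\theta,K_\theta)(\phi'-\alpha)-\phi|\le\varepsilon,\qquad|v|\le\varepsilon p.
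\]
Alter $\chi$ on $\{K<\uK\}$ to give it compact support in $\Omega$; this does not change $\chi m$. Fix a compact rectangle in $\Omega$ whose interior contains the supports of $\chi$ and $v$.

Given $\varepsilon'\le\varepsilon$, take a continuous functional $F$ of the invariant path on $[0,\theta]$, with values in $[-\alpha,1-\alpha]$. Take also a continuous $G$ supported in the rectangle, with $|G|\le\varepsilon$. Choose them so that
\[
E|F-(\phi'-\alpha)|+E|(G-v/p)(R,K)|\le\varepsilon'.
\]

In a sample of size $T$, compute $F$, $R_\theta$, and $K_\theta$ from the first $\lfloor\theta T\rfloor$ observations. We keep the normalization by $T$, and stretch their path linearly onto $[0,\theta]$. Put
\[
\mu_T(\cdot)=E[F\chi(R_\theta,K_\theta)1\{(R_\theta,K_\theta)\in\cdot\}]+E[G(R,K)1\{(R,K)\in\cdot\}].
\]
The null likelihood ratio of the shorter sample is exactly $e_c(R_\theta,K_\theta)$. Hence $\hat\mu_T(c)=E_c[F\chi+G]$ for every real $c$.

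The measures $\mu_T$ converge weakly to a measure within $\varepsilon'$ of $\chi m+v$ in total variation. Set
\[
v_T=s*(\mu_T-\chi m-v).
\]
Then $\hat v_T=\hat\mu_T$, because $\chi m+v$ is null. The translates of $s$ are equicontinuous, so $\limsup\|v_T\|\le\varepsilon'\|s\|$. The support of $v_T$ lies in a compact subset of $\Omega$ that does not depend on $T$ or $\varepsilon'$. By Lemma \ref{lem:dens}(a), we can choose $\varepsilon'$ so that $|v_T|\le\varepsilon p_T$ for all large $T$ and small $x_0$. Therefore
\[
\phi_T=\alpha+\frac{F\chi(R_\theta,K_\theta)+(G-v_T/p_T)(R,K)}{1+2\varepsilon/\min(\alpha,1-\alpha)}
\]
takes values in $[0,1]$, and $E_c\phi_T=\alpha$ for every real $c$. Its error vanishes with $\varepsilon$. Thus an exactly similar procedure with error zero exists.

\medskip
\noindent\emph{Step 5: Correct size and unbiasedness.} For a similar test, define the \emph{slope} $\Pi(b,c)=[\pi(b,c)-\alpha]/b$. Correct size means $\Pi\ge0$ for $b\in I=(-\infty,0)$. Unbiasedness means the same with $I=\R\setminus\{0\}$. Suppose that $\phi$ has one of these properties. Changing $b$ only shifts the conditional normal law of $B$. Hence every similar test satisfies
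\begin{equation}
|\Pi(b,c)|\le E_c\sqrt M\le Ce^{|c|}.\label{eq:slope}
\end{equation}
Fix $\delta$ and $\uM$ anew, and write $r^2=c^2+(b-\lambda c)^2$.

We first construct a test with strictly positive slope. By Lemma \ref{lem:dens}(b), the $P_0$-density $\tilde p_T$ of $(A,B,H,M)$ has a positive lower bound on some ball where $H<\uM/4$. This holds uniformly over large $T\le\infty$ and small $x_0$. Take a smooth, nonzero $h_0\ge0$ supported in this ball, small enough that
\[
\phi^+=\alpha-(\lambda\partial_A+\partial_B)h_0/\tilde p_T
\]
is a test. We have $(\lambda\partial_A+\partial_B)L_{b,c}=bL_{b,c}$. So $\phi^+$ is similar, and its slope is
\begin{equation}
\Pi^+(b,c)=\int h_0L_{b,c}\ge e^{-\uM r^2/4}/C.\label{eq:plus}
\end{equation}
The derivative is taken along lines on which $(R,H,M)$ is constant. Hence $\phi^+$ also has conditional null rejection probability $\alpha$ given these statistics.

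Next we imitate (\ref{eq:phiprime}) in finite samples. Let $n=\lfloor(1-2\delta)T\rfloor$, and let $\tau_T$ be the first $t\ge\delta^2T$ with $|x_t|\le n^{1/3}$. Define $w_T$ as $w$, using $\tau_T/T$ and the first $\lfloor\delta^2T\rfloor$ observations. When $w_T=1$, apply the procedure of Step 4 to the $n$ observations after $\tau_T$. Otherwise use the constant $\alpha$. The resulting test $\phi_T'$ is exactly similar.

Its error can be made arbitrarily small by the choice of $\delta$ and $\uM$. Indeed, under $P_0$ all increments are below $n^{1/3}$ with probability tending to one. So $\tau_T$ occurs no later than the first sign change after $\delta^2T$, and $w_T=1$ with high probability. By tightness, the path of the $n$ observations is then close to $\omega_T$.

Let $\Pi_{n,x}$ be the slope of the Step 4 procedure started at $x$. The slope of $\phi'_T$ is
\[
\Pi_T'(b,c)=\tfrac nT\,E_{b,c}\big[w_T\,\Pi_{n,x_{\tau_T}}(\tfrac nTb,\tfrac nTc)\big].
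\]
Power functions converge together with their derivatives. So $\Pi_{n,x}$ converges to the slope of $\phi$, uniformly in $x$ and on bounded sets of $(b,c)$. For large $(b,c)$, bounding the likelihood ratio of the first $\lfloor\delta^2T\rfloor$ observations gives
\begin{equation}
E_{b,c}w_T\le e^{2r-\uM r^2/2}.\label{eq:w}
\end{equation}
Together with (\ref{eq:slope}), these facts give numbers $\varepsilon_T\to0$ such that
\[
\Pi_T'(b,c)\ge-\varepsilon_Te^{-\uM r^2/4}\qquad\text{for all }b\in I,\ c\in\R,\text{ and small }x_0.
\]
By (\ref{eq:plus}), mixing $\phi'_T$ with $\phi^+$, with weight $C\varepsilon_T$ on the latter, makes the slope nonnegative for $b\in I$. The error is unchanged. Hence a procedure with error zero has the required property exactly.

\medskip
\noindent\emph{Step 6: Stationary and explosive roots.} Now let $x_0=0$ and $t_0=\lfloor\sqrt T\rfloor$. Let $\hat\gamma$ be the least squares estimator from $x_1,\dots,x_{t_0}$. For small $\eta>0$, let
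\[
S=\{|\hat\gamma|\le1-\eta\}\cup\{1+\eta\le\hat\gamma\le1/\eta\}.
\]
Off $S$, apply the procedure already constructed to the remaining observations if $x_{t_0}$ is small, and use the constant $\alpha$ if it is not. On $S$, reject when
\[
Z=(1+\lambda^2)^{-1/2}\sum_{t>t_0}q_ty_t>z_\alpha.
\]
The weight $q_t$ will depend only on $x_1,\dots,x_{t-1}$, with $\sum q_t=0$ and $\sum q_t^2=1$.

If $\hat\gamma>1$, let $q$ be $\mathrm{sign}(x_{t_0})$ times the demeaned and normalized sequence $(\hat\gamma^{t-1})_{t>t_0}$. If $|\hat\gamma|<1$, put $\tilde q_t=x_{t-1}\sqrt{(1-\hat\gamma^2)/T}$. Let $t_1$ be the first $t>t_0$ such that $t>T-t_0$ or
\[
\sum_{t_0<j\le t}\tilde q_j^2+\frac1{t_0}\Big(\sum_{t_0<j\le t}\tilde q_j\Big)^2>1.
\]
Use $q_t=\tilde q_t$ for $t<t_1$. At least $t_0$ weights remain, and the stopping rule guarantees that they can be chosen at time $t_1-1$ to meet both constraints.

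Write $Z=Z_0+\beta D$, where $Z_0$ has $\epsilon_t^y$ in place of $y_t$ and $D$ has $x_{t-1}$. The variable $Z_0$ is a sum of conditionally normal martingale differences whose conditional variances add to one. By the exponential martingale, it is exactly standard normal given the first $t_0$ observations. The combined test is therefore exactly similar.

We need two bounds that hold uniformly over $\gamma\in\R$. Given the past, $|x_t|>1/2$ with probability at least $1/2$. So a sum of $j$ consecutive $x_t^2$ exceeds $j/C$, except with probability at most $Ce^{-j/C}$. Applying the exponential martingale to $\sum x_{t-1}\epsilon_t^x$ then gives
\begin{equation}
P(|\hat\gamma-\gamma|>\eta/2)\le Ce^{-t_0/C}.\label{eq:ols}
\end{equation}
In particular $P_0(S)\to0$. Also $x_{t_0}=O_p(T^{1/4})$ under $P_0$, so (a) holds.

For (b), first take $|\gamma|<1$. Uniformly in $t$, we have $\sum_{j\le t}\tilde q_j^2=t/T+o_p(1)$ and $\sum_{j\le t}\tilde q_j=O_p(1)$. Hence $t_1/T\to1$ in probability. Setting $q_t=0$ for $t\le t_0$, we get
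\[
\sum_t\big(q_t-x_{t-1}\sqrt{(1-\gamma^2)/T}\big)^2=o_p(1).
\]
Lenglart's inequality now gives $Z-\psi=o_p(1)$. For $\gamma>1$, we have $\hat\gamma-\gamma=O_p(\gamma^{-t_0})$, and $x_{t_0}$ has the sign of $\xi$ with probability tending to one. Omitting the first $t_0$ terms changes the vector $d$ in (\ref{eq:psiexp}) by $o(1)$. So $Z-\psi=o_p(1)$ here too. As $Z$ does not depend on $\eta$, (b) follows once we let $\eta\to0$ slowly.

It remains to restore (c). We claim that, for fixed $\eta$,
\begin{equation}
\sup_{\gamma\in\R}P(S\cap\{D<0\})=o(1/T).\label{eq:bad}
\end{equation}
By (\ref{eq:ols}), we may assume $|\hat\gamma-\gamma|\le\eta/2$. The statements below hold outside events of probability $o(1/T)$.

In the stationary branch, $\max|x_t|\le\log T$, which implies $t_1>t_0+T^{2/3}$. The terms of $D$ before $t_1$ are nonnegative and add to at least $T^{1/6}/C$. Given the past, the remaining sum is normal, with mean at most $C|x_{t_1-1}|$ in absolute value and variance at most $C$. Thus $D>0$. In the explosive branch, condition on the first $t_0$ observations. Then $D$ is normal, with mean at least $|x_{t_0}|\gamma^{T-t_0}/C$ and standard deviation at most $C\gamma^{T-t_0}$. Since $|x_{t_0}|\ge T$, again $D>0$. This proves (\ref{eq:bad}). We let $\eta\to0$ slowly enough to preserve both (\ref{eq:bad}) and $P_0(S)\to0$.

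Put $\sigma_T^2=\mathrm{Var}(x_{T-1})$, so that $D^2$ has mean at most $T\sigma_T^2$. Replacing $Z_0$ by $Z$ moves the decision in the wrong direction only if $D<0$ and $|Z_0-z_\alpha|\le|\beta D|$. Given $x$, $Z_0$ is normal with variance $1/(1+\lambda^2)$. By (\ref{eq:bad}) and the Cauchy--Schwarz inequality, the combined test satisfies
\begin{equation}
\mathrm{sign}(\beta)(\pi-\alpha)\ge-o(1)\min\{1,|\beta|\sigma_T\},\label{eq:viol}
\end{equation}
uniformly over $b\in I$ and $\gamma\in\R$.

Finally, let $Q=T^2M\ge x_{T-1}^2/2$. Given $x_1,\dots,x_{T-1}$,
\[
\tilde\beta=\frac{TB}{Q}+\lambda\frac{\Delta x_T}{x_{T-1}}\sim N\Big(\beta,\ \frac1Q+\frac{\lambda^2}{x_{T-1}^2}\Big).
\]
The variance is at most $(2+\lambda^2)/x_{T-1}^2$. The one-sided normal test based on $\tilde\beta$ is thus similar, and has $\mathrm{sign}(\beta)(\pi-\alpha)\ge\min\{1,|\beta|\sigma_T\}/C$ for all $(\beta,\gamma)$. Mixing it in with a vanishing weight offsets (\ref{eq:viol}), without affecting (a) or (b). This proves the theorem.

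The final test depends only on $x$, $B$, and $(y_t)_{t>t_0}$. A unit contrast of $\tilde y_1,\tilde y_2,\tilde y_3$ orthogonal to $(1,1,1)$ and $(x_0,x_1,x_2)$ is standard normal and independent of these, at every parameter value. It can therefore replace the randomization. \qed

\subsection*{Proof of Corollary \ref{cor:seq}}

Let $\phi_T^\circ$ be the given tests. Every subsequence has a further one along which $(\omega_T,\phi_T^\circ)\Rightarrow(\omega,U)$ under $P_0$, for some $U\in[0,1]$. By Le Cam's third lemma, $\pi_T$ converges along it to the power of $\phi=E[U\mid\omega]$. This test is similar by analyticity, and it inherits any assumed inequalities. By Theorem \ref{thm:exact}, the distance from $\pi_T$ to the set of power functions of exact tests tends to zero along that subsequence, in a metric for locally uniform convergence. Hence it tends to zero along the whole sequence. \qed

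\subsection*{Proof of Theorem \ref{thm:limit}}

Let $u_T$ be the numerator of $\kappa_T^*$. By (\ref{eq:ubound}), Fatou's lemma, and Lemma \ref{lem:mom}, $E|u_T|$ is bounded. By Lemma \ref{lem:dens}(a) and Proposition \ref{prop:kernel}, every subsequence has a further one along which $u_T\to(1-a)u$ locally uniformly, with $u$ caloric. The denominator converges locally uniformly to $(1-a)e_{\nu^0}$, because $e_c\to0$ as $|c|\to\infty$. By (\ref{eq:weak}) and Proposition \ref{prop:Q}, $\phi_T^*$ converges jointly with the data to $\phi^u=1\{\psi>u/e_{\nu^0}\}$. This test is similar.

For a similar test $\phi$, define
\[
J_T(\phi)=\int E_c[(\phi-\alpha)\psi]\,d\nu^0,\qquad V_T(\phi)=\int E_c\big[|\phi-\phi^N||\psi-z_\alpha|\big]\,d\nu_T^1.
\]
Similarity gives $E_c[(\phi-\alpha)\psi]=E_c\ell(\psi-z_\alpha)-E_c[|\phi-\phi^N||\psi-z_\alpha|]$. So $\phi_T^*$ maximizes $(1-a)J_T-aV_T$ among similar tests.

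Apply Theorem \ref{thm:exact} to $\phi_\infty^*$. By Lemma \ref{lem:mom} and dominated convergence, the resulting tests satisfy $J_T(\phi_T)\to J_\infty(\phi^*_\infty)$ and $V_T(\phi_T)\to0$. Likewise $J_T(\phi_T^*)\to J_\infty(\phi^u)$. Along the subsequence, therefore,
\[
(1-a)J_\infty(\phi^u)-a\limsup V_T(\phi_T^*)\ge(1-a)J_\infty(\phi_\infty^*).
\]
Theorem \ref{thm:cvf} for $T=\infty$ forces $\phi^u=\phi^*_\infty$, $u/e_{\nu^0}=\kappa_\infty^*$, and $aV_T(\phi_T^*)\to0$. This proves (a). It also proves (b), since $\psi$ is asymptotically normal at each root in the support of $\nu^1$.

For (c), repeat the argument with $a=0$, and with $\nu_n$ in the definition of $J_T$. The limit $\phi^u$ is similar by Hurwitz's theorem, because power functions converge on a common complex neighborhood. The test (\ref{eq:cvf}) maximizes $J_T$ subject to the constraints on its grid. The exact tests $\phi_T$ satisfy these constraints for every grid, so the same comparison applies. \qed

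\subsection*{Proof of Corollary \ref{cor:JM}}

(a) Given $(R,K,M)$, the statistic $B$ has a density which is positive on an interval and zero elsewhere. For finite $T$, this follows by conditioning on $x_1,\dots,x_{T-1}$. For $T=\infty$, it follows from Lemma \ref{lem:dens}(b). In particular, the conditional quantiles of $B$ are unique.

By the comment after Theorem \ref{thm:cvf} and (\ref{eq:L}), the point-optimal similar test at $(b,c)$ is unique. It rejects when $B>\kappa(R,K)+(b/2-\lambda c)M$, for some extended-valued $\kappa$. If the UMPCU test attains the same power, the two tests coincide, and this threshold is the conditional $1-\alpha$ quantile of $B$. Suppose that this happens at two alternatives with different values of $b/2-\lambda c$. Subtracting the thresholds makes $M$ a function of $(R,K)$. This is impossible, since $(R,K,M)$ has a density for $3\le T\le\infty$.

(b) Apply (\ref{eq:phiprime}) to the point-optimal test. For suitable $\delta$ and $\uM$, the test $\phi'$ still beats the UMPCU test at the given alternative. By (\ref{eq:slope}) and the version of (\ref{eq:w}) for $T=\infty$, its slope is at least $-Ce^{-\uM r^2/4}$ everywhere. By conditional optimality, the slope of the UMPCU test is at least that of $\phi^+$, which is bounded below in (\ref{eq:plus}). A mixture of the UMPCU test with a small positive weight on $\phi'$ is therefore unbiased. It is strictly more powerful at the given alternative. Apply Theorem \ref{thm:exact} to this mixture. \qed

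\end{document}
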